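\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Alarm}{\mathtt{Alarm}}
\newcommand{\goal}{\mathit{goal}}

\title{A Simpler Proof of the Limitations on\\ Accurate, Trusted, Human-level Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Panigrahy and Sharan showed that an AI system which never errs, and is trusted never to err, cannot match human reasoning in program verification, planning or graph reachability. They treat each task with its own diagonal argument, and use two more for randomized systems. We prove the whole theorem with one short argument about a one-line program. The program asks whether the system can give a particular answer within $t$ steps. This one clock handles randomness, non-termination and the time limit in graph reachability together. The proof needs no lemmas, no intermediate halting problems, no recursion theorem and no running-time estimates.
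\end{abstract}

\section{Introduction}

A person who trusts an AI system has a premise to reason from: whatever the system says is true. Panigrahy and Sharan \cite{PS} showed that, when this premise holds, it lets the person solve problems that the system cannot. In this paper we give a simpler proof of their theorem. We begin with their four definitions, in our own wording.

\begin{definition}[AI system]
An AI system is a program, possibly randomized, that receives an instance of a task and may answer it or abstain.
\end{definition}

We do not assume that the system terminates. A run that goes on forever gives no answer.

\begin{definition}[Accuracy]
A system is accurate if every answer that it gives with positive probability is correct.
\end{definition}

Accuracy is a fact about the system, whereas trust is a fact about its users.

\begin{definition}[Trust]
A nonempty set $H$ of individuals trusts a system if each of its members assumes that the system is accurate.
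\end{definition}

Thus a member of $H$ may use the accuracy of the system as a premise in a proof.

\begin{definition}[Human-level reasoning]
A system is a human-level reasoning system if it has a positive probability of solving each instance that some human can provably solve.
\end{definition}

To refute this property we must exhibit an instance that the system never solves, together with an easy proof of the correct answer. The main theorem says that this can be done.

\begin{theorem}[{Panigrahy and Sharan \cite[Theorem 1.5]{PS}}]\label{thm:main}
No AI system that is accurate and trusted by some set $H$ is a human-level reasoning system. This holds for each of the tasks of program verification, planning and graph reachability.
\end{theorem}

Theorems \ref{thm:ver}, \ref{thm:plan} and \ref{thm:reach} state the three parts precisely. As in \cite{PS}, the part on graph reachability concerns a system whose running time is limited to just under the size of the graph.

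Our instances all encode the same situation. An alarm rings at time $t$ if the system can declare within $t$ steps that it will not ring. Such a declaration would be false, so an accurate system never makes it. The alarm therefore stays silent, and anyone who trusts the system can see this.

\section{Related Work}

The ingredients of our proof are classical. Our contribution is to arrange them so that one argument gives the entire theorem.

\paragraph{The original proof.}
For program verification, Panigrahy and Sharan \cite{PS} diagonalize against the outputs of all programs that the system certifies, as Panigrahy \cite{Pan} had done for proof verifiers. For planning and reachability they pass through halting and time-bounded halting, with a new diagonal program for each. Those two arguments assume a deterministic system. Their Appendices A.2 and A.3 allow randomness, using two further programs, randomized instances and termination assumptions on the system. We know of no other proof covering all three tasks.

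\paragraph{G\"odel, Turing and the Penrose--Lucas argument.}
The pattern ``a sound system cannot assert this, and so it is true'' is G\"odel's \cite{God}. Running a program on its own text goes back to Turing \cite{Tur}, and is also how Kleene's recursion theorem \cite{Kle} is proved. Post \cite{Post} showed how to pass effectively from a sound enumeration of non-halting facts to a fact that it omits. Penrose \cite[Section 2.5]{Pen}, following Lucas \cite{Luc}, used this argument to compare a mathematician with an algorithm known to be sound. Our proof is a version of the same argument with a clock.

\paragraph{Diagonal arguments with a clock.}
Treating the input as a number of steps to simulate is the textbook reduction from non-halting to termination on all inputs. Case and Ralston \cite{CR} study programs that are easily seen to be correct but cannot be proved so in a given true theory, and our verification instance is of this kind. Our reachability instances are analogues of the sentences ``I have no proof of length at most $t$'', used by Friedman and Pudl\'ak (see \cite{Pud}).

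The closest recent work is by P\'erez-Acle \cite{PA}. His Proposition 3.10 uses the recursion theorem to build programs that a sound certificate checker misses. His Theorem 3 is a separate lower bound for time-bounded questions, which assumes efficient simulation with self-reference. Our proof covers bounded and unbounded questions at once, and the efficiency of simulation plays no part in it.

\section{Technical Results}

We first define the three tasks and state the result for each. We then prove the three results together.

Throughout, $A$ is an AI system, given as a probabilistic Turing machine or a program in any similar model. Each step has finitely many possible outcomes, all of positive probability. So $A$ gives an answer with positive probability exactly when some finite run of $A$ gives it. Instances are presented to $A$ as text. Each result requires accuracy and trust only for its own task.

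\subsection{Program verification}

\begin{definition}[Program verification]
An instance is a program. The correct answer is `well-behaved' if the program terminates on every input, and `not well-behaved' otherwise.
\end{definition}

We need only deterministic programs as instances, and we identify their inputs with the positive integers.

\begin{theorem}\label{thm:ver}
If $A$ is accurate and trusted by $H$, then there is a program that every member of $H$ can prove to be well-behaved, but on which no run of $A$ gives an answer.
\end{theorem}

\subsection{Planning}

\begin{definition}[Planning]
An instance consists of a set of states, possibly infinite, a set of moves, a start state, a goal state, and a program that computes the result of each move at each state. A correct answer is a sequence of moves from the start to the goal, or `no plan' if there is none.
\end{definition}

We do not ask $A$ to justify the answer `no plan'. This only makes its task easier.

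\begin{theorem}\label{thm:plan}
If $A$ is accurate and trusted by $H$, then there is a planning instance that every member of $H$ can prove to have no plan, but on which no run of $A$ gives an answer.
\end{theorem}

\subsection{Graph reachability}

\begin{definition}[Graph reachability]
An instance consists of a finite directed graph, given by a program that lists the out-neighbors of each vertex, together with a source and a sink. The correct answer is `reachable' if a path leads from the source to the sink, and `not reachable' otherwise.
\end{definition}

\begin{theorem}\label{thm:reach}
If $A$ is accurate and trusted by $H$, then for every $T\ge 2$ there is an instance with $T$ vertices on which no run of $A$ gives an answer within $T-1$ steps. Every member of $H$ can prove that the answer is `not reachable', by a single proof that serves for all $T$.
\end{theorem}

The corresponding statement in \cite[Theorem 3.10]{PS} is for deterministic systems and $T-c$ steps, with an unspecified constant $c$.

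\subsection{One proof for the three tasks}

\begin{proof}[Proof of Theorems \ref{thm:ver}, \ref{thm:plan} and \ref{thm:reach}, and hence of Theorem \ref{thm:main}]
Fix one of the three tasks. Its \emph{all-clear} is the answer `well-behaved', `no plan' or `not reachable', respectively. For a program text $x$ and an integer $t\geq 1$, let $I(x,t)$ be the text describing the following instance.
\begin{itemize}
\item \emph{Verification.} The program is ``on input $s$, loop forever if $x(x,s)$ is true, and halt otherwise''.
\item \emph{Planning.} The states are $\goal,1,2,\dots$, and the start is $1$. The only move takes the integer $s$ to $\goal$ if $x(x,s)$ is true, and to $s+1$ otherwise.
\item \emph{Reachability.} The graph is that of the move above, restricted to the vertices $\goal,1,\dots,t$. The source is $1$ and the sink is $\goal$.
\end{itemize}
To write down $I(x,t)$ one pastes $x$, and for reachability also $t$, into a fixed template, without running $x$. Now consider Algorithm \ref{alg:alarm}.

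\begin{algorithm}[H]
\caption{$\Alarm(x,t)$}\label{alg:alarm}
\begin{algorithmic}[1]
\State \Return whether some run of $A$ on $I(x,t)$ gives the all-clear within $t$ steps
\end{algorithmic}
\end{algorithm}

This deterministic program always terminates, since it only has to try the finitely many ways in which the first $t$ steps of $A$ can go. Hence $I_t=I(\Alarm,t)$ is a valid instance. Say that the alarm \emph{rings at $t$} if $\Alarm(\Alarm,t)$ is true.

Suppose that the alarm rings at $t$. Then $A$ gives the all-clear on $I_t$ with positive probability. But that answer is wrong: in verification the program loops on input $t$, and in the other two tasks the walk $1,2,\dots$ enters $\goal$ from $t$ at the latest. As $A$ is accurate, \emph{the alarm never rings}.

By the definition of the instances, it follows that the program halts on every input and that no move enters $\goal$. So the all-clear is the correct answer to every $I_t$. We have assumed only that $A$ is accurate, so every member of $H$ can give this proof.

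By Algorithm \ref{alg:alarm}, it also follows that no run of $A$ gives the all-clear on $I_t$ within $t$ steps, and accuracy excludes every other answer. For reachability, this is the claim with $T=t+1$. For verification and planning, $I_t$ is the same text for every $t$, so no run of any length answers it.
\end{proof}

We add three remarks on the scope of the proof.

\begin{itemize}
\item The instances are deterministic even when $A$ is randomized. Since probabilities matter only through the existence of a run, the proof also applies to nondeterministic systems.

\item To prove that the all-clear is correct, a user needs to assume only that $A$ gives no false all-clear on the instances $I_t$. For verification and planning this is trust on a single instance. By comparison, the proof of \cite[Lemma 3.3]{PS} relies on the system being right about every program that it certifies.

\item Theorem \ref{thm:reach} needs some time limit, here as in \cite{PS}. Breadth-first search is accurate and, given enough time, solves every finite instance.
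\end{itemize}

\section{Discussion}

We close by comparing the proof with earlier ones and marking its limits.

\begin{itemize}
\item \emph{What is saved:} The deterministic arguments for planning and reachability in \cite{PS}, with the argument for verification, take three diagonal programs, four lemmas and two intermediate halting problems. With the randomized versions, these numbers become five, six and four. The proof above has one diagonal program and three templates, and invokes no other result.

\item \emph{Why one argument suffices:} A diagonal program that simply calls $A$ inherits the randomness, the possible non-termination and the running time of $A$, and each of these then needs attention. Algorithm \ref{alg:alarm} only inspects the first $t$ steps of $A$, so it is deterministic and total whatever $A$ does. The size of the graph is also set directly by $t$, so the running time of the diagonal program never has to be estimated.

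\item \emph{The cost of an edge:} The definition of graph reachability, here and in \cite{PS}, does not bound the running time of the adjacency program, and ours simulates many steps of $A$. In the graphs built for \cite[Theorem 3.10]{PS}, an edge is a single step of a computation. Theorem \ref{thm:main} does not require this, but Appendix \ref{app:edges} shows that the same idea provides it.

\item \emph{What is not claimed:} For the halting problem alone and a deterministic system, the classical argument \cite{Post,Pen} is already as short as ours. The gain is that an argument of about that length now covers three tasks and all systems. We do not revisit the results of \cite{PS} that go beyond Theorem \ref{thm:main}, on other semantic properties, on calibration, and on instances where a plan or path exists.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{PS}
R.~Panigrahy and V.~Sharan.
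Limitations on accurate, trusted, human-level reasoning.
In \emph{Symposium on Foundations of Responsible Computing (FORC)}, LIPIcs 368, article 11, 2026.
arXiv:2509.21654. Numbering follows the arXiv version.

\bibitem{Pan}
R.~Panigrahy.
A non-expert view on Turing machines, proof verifiers, and mental reasoning.
arXiv:1011.0046, 2010.

\bibitem{God}
K.~G\"odel.
\"Uber formal unentscheidbare S\"atze der Principia Mathematica und verwandter Systeme I.
\emph{Monatshefte f\"ur Mathematik und Physik}, 38:173--198, 1931.

\bibitem{Tur}
A.~M. Turing.
On computable numbers, with an application to the Entscheidungsproblem.
\emph{Proceedings of the London Mathematical Society}, s2-42:230--265, 1937.

\bibitem{Kle}
S.~C. Kleene.
On notation for ordinal numbers.
\emph{Journal of Symbolic Logic}, 3:150--155, 1938.

\bibitem{Post}
E.~L. Post.
Recursively enumerable sets of positive integers and their decision problems.
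\emph{Bulletin of the American Mathematical Society}, 50:284--316, 1944.

\bibitem{Pen}
R.~Penrose.
\emph{Shadows of the Mind}.
Oxford University Press, 1994.

\bibitem{Luc}
J.~R. Lucas.
Minds, machines and G\"odel.
\emph{Philosophy}, 36:112--127, 1961.

\bibitem{CR}
J.~Case and M.~Ralston.
Non-obfuscated unprovable programs \& many resultant subtleties.
\emph{Logical Methods in Computer Science}, 12(2:2):1--25, 2016.

\bibitem{Pud}
P.~Pudl\'ak.
Incompleteness in the finite domain.
\emph{Bulletin of Symbolic Logic}, 23(4), 2017. arXiv:1601.01487.

\bibitem{PA}
T.~P\'erez-Acle.
No finite rulebook can certify every safe program: an impossibility theorem for gatekeeping AI agents.
arXiv:2611.13367, 2026.

\end{thebibliography}

\appendix

\section{Additional results}

\subsection{Graph reachability with one step per edge}\label{app:edges}

This variant is not used in the proof of Theorem \ref{thm:main}. Like \cite[Theorem 3.10]{PS}, it concerns deterministic systems. As is usual for a graph of configurations, the vertices are the sink together with those that the adjacency program generates from the source.

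\begin{theorem}
If $A$ is deterministic, accurate and trusted by $H$, then for every $T\ge4$ there is an instance with $T$ vertices that $A$ does not answer within $T-3$ steps, and whose adjacency program executes at most one step of $A$ per call. Every member of $H$ can prove that the answer is `not reachable', by a single proof that serves for all $T$.
\end{theorem}

\begin{proof}
Let $J(x,t)$ be the text describing the instance with adjacency program $x$, source $(\mathit{start},x,t)$ and sink $\goal$. Let $N$ be the program that lists the following edges and no others, where $C$ denotes a configuration of $A$ and $k\geq 0$.
\begin{itemize}
\item From $(\mathit{start},x,t)$ to $(C_0,t)$, where $C_0$ is the initial configuration of $A$ on $J(x,t)$.
\item From $(C,k)$ to $\goal$, if $C$ has halted with the answer `not reachable'.
\item From any other $(C,k)$ with $k>0$ to $(C',k-1)$, where $C'$ is the configuration after $C$, or $C$ itself if $C$ has halted.
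\end{itemize}
Put $t=T-3$. The graph of $J(N,t)$ is finite because the counter decreases. The path from its source replays the first $t$ steps of $A$ on $J(N,t)$. So the sink is reachable exactly when $A$ answers `not reachable' within $t$ steps. That answer would then be wrong, so by accuracy neither happens, and every member of $H$ can prove this. Accuracy also excludes the answer `reachable'. Finally, the vertices are the source, the sink and $t+1$ pairs $(C,k)$, which makes $T$ in all.
\end{proof}

\end{document}
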